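# Metric Entropy and the Size of Neural Networks for Continuous Functionals on $L^p$, with Application to Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Chen proved that a continuous functional on a compact set $U\subset L^p[a,b]$ is a uniform limit of networks with one hidden layer that read finitely many samples of the input. We bound the size of these networks for every compact $U$, every $1\le p<\infty$ and every bounded sigmoidal activation. Suppose that $U$ lies in the unit ball, is covered by $M\ge2$ balls of radius $r$, and is resolved at that scale by $m$ samples. Then Lipschitz functionals are approximated within $O(r)$ by $N$ neurons, where
$$\log N\le \log M\cdot\log m\cdot e^{O(\sqrt{\log(1/r)})}.$$
One hidden layer serves all such sets and all functionals on them. If the layer may depend on $U$, then $N$ can also be taken quasi-polynomial in $mM/r$. For sets with any positive order of smoothness, the growth exponent of $\log N$ is therefore at most that of the metric entropy. For the usual activations this exponent is optimal, even among networks of arbitrary depth. The results apply to entire trajectories of dynamical systems.

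**Key words:** approximation theory, neural networks, functional, compact set, metric entropy, dynamical systems.

## 1 Introduction

Networks with one sigmoidal hidden layer are dense in the continuous functions on a compact subset of $\mathbf R^n$ [1]. In 1993 Chen and Chen [2] extended this to functionals on compact subsets of $L^p[a,b]$, $1<p<\infty$, and of $C[a,b]$, with local averages or point values as inputs. They later treated operators [3]. Their theorems do not bound the number of neurons.

Mhaskar and Hahm [4] obtained such bounds by first replacing the input with a polynomial. Their bounds are nearly optimal on the classical smoothness classes that they consider. Song, Fan, Chen and Zhou [5] followed this route with deep ReLU networks. In both cases the size is exponential in the number of linear features extracted from the input.

Other results use additional structure. Li et al. [6] treat sparsely approximable inputs with deep networks. Karnik, Wang and Iwen [7] treat sets that admit a Johnson–Lindenstrauss embedding. Sonoda et al. [8] obtain the rate $N^{-1/2}$ for a Barron-type class of targets on Hilbert space. For general compact sets, Krylov and Penkin [9] and Liu and Shen [10] bound the number of features by covering numbers and widths. Exponential lower bounds on network size are due to Lanthaler and Stuart [11], and to Lanthaler [12] in terms of encoded bits.

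The natural lower bound for the size is a power of the covering number of $U$, so it is exponential in the metric entropy. The number of linear features needed can be of larger polynomial order than the entropy. This happens already for a Sobolev ball in $L^p$, $p>2$ (Example 1). The question is then: *does the entropy alone determine the growth exponent for the networks of [2]?*

We show that it does, for every $1\le p<\infty$, under a very mild condition on the number of samples. We know of no earlier bound of this kind for arbitrary compact subsets of $L^p$. No convexity or Hilbert space structure is used.

Section 2 states and proves the upper and lower bounds. Section 3 applies them to dynamical systems and works out the Sobolev example.

## 2 Approximation of Continuous Functionals

Throughout, $1\le p<\infty$. A *bounded generalized sigmoidal function* is a bounded $\sigma:\mathbf R\to\mathbf R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. Constants $C,C_1,C_2$ depend only on $p$, and $C_\sigma$ depends only on $\sigma$. The values of $C$ and $C_\sigma$ may change from line to line.

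For a nonempty compact $U\subset L^p[a,b]$, let $M(U,r)$ be the least number of closed balls of radius $r$, centred in $U$, that cover $U$. For a continuous map $f$ from $U$ to a real normed space $Y$, put
$$\|f\|_\infty=\sup_{u\in U}\|f(u)\|,\qquad \omega_f(t)=\sup\{\|f(u)-f(v)\|:u,v\in U,\ \|u-v\|_{L^p}\le t\}.$$

For $m\ge2$ take equally spaced points $a=z_1<\dots<z_m=b$. Let $I_j$ be the part of $[a,b]$ within half a step of $z_j$. The *sample* $u[j]$ is the mean of $u$ over $I_j$, a constant multiple of a local average used in [2]. If $U\subset C[a,b]$, one may instead use $u[j]=u(z_j)$ throughout.

Write $u^*=\sum_ju[j]1_{I_j}$. We say that $m$ samples *resolve $U$ at scale $r$* if $\|u-u^*\|_{L^p}\le r/10$ for all $u\in U$.

### 2.1 Main Results

**Theorem 1.** *Let $\sigma$ be a bounded generalized sigmoidal function. Fix $D,r>0$, integers $m\ge2$, $M\ge1$, and $0<\eta\le1/2$. Put*
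$$\Lambda=4+2D/r,\qquad \Delta=\log(M/\eta)\,\exp\big(C\sqrt{\log\Lambda}\big).$$
*There are real numbers $\xi_{ij},\theta_i$ $(i\le N,\ j\le m)$, with*
$$N\le C_\sigma\,m^{\Delta}\tag{1}$$
*and at most $\Delta$ nonzero $\xi_{ij}$ for each $i$, that have the following property.*

*Let $U$ be any compact subset of $\{\|u\|_{L^p}\le D\}$ with $M(U,r)\le M$ that is resolved at scale $r$ by $m$ samples. For every continuous $f:U\to Y$ there are $c_i\in Y$ such that*
$$\Big\|f(u)-\sum_{i=1}^Nc_i\,\sigma\Big(\sum_{j=1}^m\xi_{ij}u[j]+\theta_i\Big)\Big\|\le\omega_f(2r)+\eta\|f\|_\infty\qquad(u\in U).\tag{2}$$

**Theorem 2.** *If the $\xi_{ij},\theta_i$ may depend on $U$ (but not on $f$) and need not be sparse, then (2) can also be achieved with*
$$N\le C_\sigma\exp\big(C\log^6(mM\Lambda/\eta)\big).$$

For the converse we allow feedforward networks of any depth, with affine output and unrestricted real weights. The *size* of a network is the larger of its number of hidden neurons and its number $m$ of samples. For $0<\beta\le1$, let $\mathcal H_\beta(U)$ consist of the real functionals with $\omega_f(t)\le t^\beta$ for all $t$.

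**Theorem 3.** *Let $\sigma$ be the logistic function, or piecewise polynomial with finitely many pieces. Suppose every $f\in\mathcal H_\beta(U)$ is approximated uniformly within $\epsilon$ by a network of size at most $S$. Then*
$$M\big(U,(2\epsilon)^{1/\beta}\big)\le C_\sigma S^8.$$

**Corollary.** *Suppose that, as $r\to0$, we have $\log M(U,r)=r^{-\gamma+o(1)}$ with $\gamma>0$. Suppose also that $U$ is resolved at scale $r$ by $m(r)$ samples, where $\log m(r)=r^{-o(1)}$. Let $S(\epsilon)$ be the least size with which networks with one hidden layer approximate every member of $\mathcal H_\beta(U)$ within $\epsilon$. For every bounded generalized sigmoidal $\sigma$,*
$$\log S(\epsilon)\le\epsilon^{-\gamma/\beta+o(1)}.$$
*If $\sigma$ is also as in Theorem 3, then equality holds, and it still holds when arbitrary depth is allowed.*

### 2.2 Remarks

**Remark 1.** Theorem 1 contains Theorems 1 and 2 of [2], and adds $p=1$. For means, the maps $u\mapsto u^*$ are contractions converging pointwise to the identity, hence uniformly on compact sets. For point values and $U$ compact in $C[a,b]$, uniform convergence follows from equicontinuity, and the uniform and $L^p$ topologies agree on $U$. So in both cases a resolving $m$ exists and $\omega_f(2r)\to0$.

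The proof uses only that the step functions $u^*$ lie in an isometric copy of $\ell_p^m$. It therefore also covers vector-valued inputs on rectangles (Theorems 3 and 4 of [2]), with the norm $(\sum_l\|u_l\|_{L^p}^p)^{1/p}$ and with $m$ the total number of scalar samples. The upper bounds hold for ReLU too, since $t_+-(t-1)_+$ is sigmoidal.

**Remark 2.** The condition on $m(r)$ is mild. For means, Jensen's inequality on each cell gives
$$\|u-u^*\|_{L^p}^p\le4\sup_{0<h\le(b-a)/(m-1)}\int_a^{b-h}|u(t+h)-u(t)|^p\,dt .$$
Thus any uniform Hölder condition on translates in $L^p$, of however small an exponent, allows $m(r)$ to be polynomial in $1/r$. That exponent does not appear in the Corollary.

**Remark 3.** When the number of linear features and the entropy have the same order, the method of [4] already gives the right exponent, with a smaller lower-order factor than (1). Theorem 1 removes the need for any such relation, because $m$ enters the bound on $\log N$ only through $\log m$.

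**Remark 4.** Several tools come from randomized computation.

- Subsampling at all dyadic rates and isolating one element are due to Valiant and Vazirani [13]. Tarui [14] used them to build polynomials.
- Lovett and Zhang [15] suppress finitely many distant points by restricting a noise expectation to a suitable event.
- Drawing a coordinate with probability proportional to $|x_j|^p$ is $\ell_p$ sampling [16]. We combine it with the standard median of means.

The main new step is the cutoff of Lemmas 3 and 4. Theorem 3 is a routine consequence of known VC-dimension bounds.

### 2.3 Proofs of Main Results

We work in $\mathbf R^m$ with the $\ell_p$ norm $\|\cdot\|$. Fix $\Lambda\ge4$, a set $K\subset\{\|x\|\le\Lambda/2\}$, and points $x_1,\dots,x_M\in K$ whose closed unit balls cover $K$. The coordinates of $x$ are written $x(j)$. Put $J=\lceil\log_2\Lambda\rceil$. The plan is as follows.

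*Step 1.* Define the order of a trigonometric polynomial, and convert polynomials of small order into networks.

*Step 2.* Build a polynomial that is nearly $1$ close to a given centre and negligible on the distant part of $K$.

*Step 3.* Given a centre near $x$, select at random a centre for which the distance bound is halved. The selection probabilities are polynomials of order about $\log M$.

*Step 4.* Far from their centre these polynomials are large and are no longer probabilities. Multiply them by the cutoffs of Step 2 and compose over all scales. This gives an approximate partition of unity on $K$.

Put
$$k_0=\lceil(10pm(5\Lambda)^p)^2\rceil,\qquad B=8mk_0(\pi\Lambda)^p,\qquad \Gamma=\{le_j/\Lambda:l\in\mathbf Z,\ |l|<k_0,\ j\le m\},$$
where the $e_j$ are the coordinate vectors. Then $B\le(m\Lambda)^C$, and
$$0\in\Gamma,\qquad|\Gamma|\le B,\qquad|\zeta\cdot x|\le B\quad(\zeta\in\Gamma,\ \|x\|\le\Lambda).\tag{3}$$

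A real-valued function $F(x)=\sum_\nu c_\nu e^{i\nu\cdot x}$ has *order at most* the integer $d$ if each $\nu$ is a sum of $d$ members of $\Gamma$ and its *coefficient sum* $\sum|c_\nu|$ is at most $B^d$. Translations preserve order. The order of a product is at most the sum of the orders. Adding $k$ functions raises the largest order by at most $\lceil\log_2k\rceil$.

**Lemma 1.** *Let $d\ge1$ and $0<\tau\le1$. There is a hidden layer of at most $C_\sigma B^{4d}/\tau$ neurons whose span approximates every function of order at most $d$ within $\tau$ on $\{\|x\|\le\Lambda\}$. Each weight vector is a multiple of a sum of $d$ members of $\Gamma$. This holds for any $\Gamma$ and $B\ge2$ satisfying (3).*

**Proof.** Let $g$ be 1-Lipschitz on an interval with equally spaced nodes $y_0<\dots<y_L$ and mesh $h$. Consider
$$g(y_0)+\sum_{l=1}^L\big(g(y_l)-g(y_{l-1})\big)\,\sigma\big(\lambda(y-y_l)\big).$$
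With the unit step in place of $\sigma$, the error is at most $h$. For $\lambda$ large and every $y$, all but at most one of the sigmoids are within $1/L$ of that step. So the error is at most $(3+\|\sigma\|_\infty)h$. The constant term needs one neuron with zero weight vector.

There are at most $B^d$ possible frequencies $\nu$, and $|\nu\cdot x|\le dB$. Approximate every $\cos(\nu\cdot x)$ and $\sin(\nu\cdot x)$ within $\tau/(2B^d)$. This takes at most $C_\sigma dB^{2d+1}/\tau\le C_\sigma B^{4d}/\tau$ neurons. $\square$

We next round each coordinate at random, with probabilities given by the Fejér kernel. For integers $-k_0/2<k\le k_0/2$ put
$$t_k=\frac{2\pi\Lambda k}{k_0},\qquad \psi_k(s)=\Big|\frac1{k_0}\sum_{l=0}^{k_0-1}e^{il(s-t_k)/\Lambda}\Big|^2 .$$
The $\psi_k$ are nonnegative and sum to $1$. Each $\psi_k(x(j))$ has frequencies in $\Gamma$ and coefficient sum $1$. Given $x$, let $T_j$ take the value $t_k$ with probability $\psi_k(x(j))$.

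**Lemma 2.** *If $\|x\|\le\Lambda$ and $y\in[-\Lambda,\Lambda]$, then*
$$\mathbb E\,\big||T_j-y|^p-|x(j)-y|^p\big|\le\frac1{8m}.$$

**Proof.** Let $s=x(j)$ and $v=|s-t_k|/(2\Lambda)$. Since $v\le(1+\pi)/2$, we have $\sin v\ge v/3$. Also $\psi_k(s)\sin^2v\le k_0^{-2}$. Hence $\psi_k(s)(s-t_k)^2\le36\Lambda^2/k_0^2$, and so $\mathbb E|T_j-s|\le6\Lambda/\sqrt{k_0}$. The function $|t-y|^p$ has Lipschitz constant at most $p(5\Lambda)^{p-1}$ on $[-\pi\Lambda,\pi\Lambda]$. The choice of $k_0$ gives the claim. $\square$

In Lemmas 3, 4, 5 and 7, one of the centres $x_h$ has been translated to the origin, so that $\|x\|\le\Lambda$ on $K$. The essential feature of the next lemma is that the bound (c) improves with $R$ while the order stays fixed.

**Lemma 3.** *There are $R_0\ge1000$ and $C_1$, depending only on $p$, with the following property. For every $R\ge R_0$ and every integer $d\ge2+\log(2M)$, there is a function $G$ of order at most $Cd$ such that, for $x\in K$:*

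(a) *$|G(x)-1|\le e^{-d}$ if $\|x\|\le R/1000$;*

(b) *$|G(x)|\le2$ if $\|x\|\le2R$, and $|G(x)|\le(\|x\|/R)^{C_1d}$ if $\|x\|\ge2R$;*

(c) *$|G(x)|\le R^{-d/4}$ if $R\le\|x\|\le2R$.*

**Proof.** *Construction.* Let $L=\lfloor m(\pi\Lambda)^p\rfloor$, and call the pairs $(j,l)$ with $1\le j\le m$, $1\le l\le L$ *sites*. Define
$$\alpha_{jl}(x)=\Pr(m|T_j|^p\ge l),\qquad A_i=\{(j,l):m|x_i(j)|^p\ge l\}.$$
We have
$$\sum_l|\alpha_{jl}(x)-1_{A_i}(j,l)|=\mathbb E\big|\lfloor m|T_j|^p\rfloor-\lfloor m|x_i(j)|^p\rfloor\big|.$$
Lemma 2 and Hölder's inequality therefore give
$$\frac1m\sum_{j,l}|\alpha_{jl}(x)-1_{A_i}(j,l)|\le p\|x-x_i\|(\|x\|+\|x_i\|)^{p-1}+2.\tag{4}$$

Put $\lambda=16d/R^p$, $\mu_0=16\cdot3^p$ and $\kappa=\lceil8\mu_0\rceil+4$. At each site, place an independent Poisson number of particles with mean $\lambda/m$. Let $V_i$ be the number of particles in $A_i$.

If $R-1\le\|x_i\|\le2R+1$ and $R_0$ is large, then $R^p/2\le|A_i|/m\le(3R)^p$. So $V_i$ is Poisson with mean in $[8d,\mu_0d]$. Let $\mathcal E$ be the event that $2d\le V_i\le(\kappa-1)d$ for all these $i$. It does not depend on $x$. Markov's inequality for $e^{-V_i}$ and $e^{V_i}$ gives
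$$\Pr(\mathcal E^c)\le2Me^{-3d}\le e^{-2d}.$$

Now keep each particle at $(j,l)$ independently with probability $\alpha_{jl}(x)$, and let $V$ be the number kept. Then $V$ is Poisson, and by Lemma 2 its mean $\mu$ is at most $\lambda(\|x\|^p+1)$.

Let $Q$ be the polynomial of degree at most $\kappa d$ that equals $1$ at $0,\dots,d$ and $0$ at $d+1,\dots,\kappa d$. Define
$$G(x)=\mathbb E[1_{\mathcal E}\,Q(V)].$$

*The order.* Newton's formula gives $Q(v)=\sum_{s\le\kappa d}q_s\binom vs$ with $|q_s|\le2^s$. Given the particles, the expectation of $\binom Vs$ is a sum of products of $s$ functions $\alpha_{jl}$, with one product for each set of $s$ particles. The expected number of such sets is $(\lambda L)^s/s!$.

Each $\alpha_{jl}$ has frequencies in $\Gamma$ and coefficient sum at most $k_0$. Since $\lambda\le d$, the coefficient sum of $G$ is at most
$$\sum_{s\le\kappa d}\frac{(2k_0\lambda L)^s}{s!}\le(2k_0L)^{\kappa d}e^\lambda\le B^{\kappa d}.$$
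So $G$ has order at most $\kappa d$.

*Proof of (a) and (b).* For integers $v\ge0$ and any $\theta\ge1$, Newton's formula also gives
$$|Q(v)|\le\theta^{\kappa d}(1+2/\theta)^v.\tag{5}$$
If $\|x\|\le2R$, then $\mu\le\mu_0d$, and (5) with $\theta=1$ yields
$$\mathbb E\big[|Q(V)|1_{V>\kappa d}\big]\le e^{-\kappa d}\,\mathbb E(3e)^V\le e^{8\mu_0d-\kappa d}\le e^{-4d}.$$
Hence $|G(x)|\le2$.

If $\|x\|\le R/1000$, then $\mu\le0.032d$, so $\Pr(V>d)\le(e\mu/d)^d\le e^{-2d}$. Thus $|G(x)-1|\le3e^{-2d}\le e^{-d}$.

For arbitrary $x\in K$, use (5) with $\theta=1+(\|x\|/R)^p$. Then $\mu\le16d\theta$, and
$$\big(\mathbb E\,Q(V)^2\big)^{1/2}\le\theta^{\kappa d}e^{4\mu/\theta}\le\theta^{\kappa d}e^{64d}.\tag{6}$$
This proves the second part of (b).

*Proof of (c).* Choose $i$ with $\|x-x_i\|\le1$. It is one of the indices in the definition of $\mathcal E$. On $\mathcal E$, the condition $Q(V)\ne0$ forces $|V-V_i|\ge d$.

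Let $W$ count the particles discarded inside $A_i$ together with those kept outside $A_i$. Then $|V-V_i|\le W$. By (4), $W$ is Poisson with mean at most $\lambda(p(5R)^{p-1}+2)\le Cd/R$. Hence $\Pr(W\ge d)\le(C/R)^d$. The Cauchy–Schwarz inequality and (6) give
$$|G(x)|\le\mathbb E\big[|Q(V)|1_{W\ge d}\big]\le(CR^{-1/2})^d,$$
with $C$ independent of $R_0$. This is at most $R^{-d/4}$ once $R_0$ is large enough. $\square$

**Lemma 4.** *Let $\rho\ge1$ and $R=2R_0\rho$. Let $J'\ge1$ and $d\ge2+\log(2M)$ be integers. There is a function $\chi$ of order at most $d\,e^{C\sqrt{J'}}$ such that, on $K$,*
$$\begin{aligned}|\chi-1|&\le2^{J'}e^{-d}&&\text{if }\|x\|\le\rho,\\ |\chi|&\le2^{J'}&&\text{if }\|x\|\le R,\\ |\chi|&\le2^{J'}e^{-d}&&\text{if }R\le\|x\|\le2^{J'}R.\end{aligned}$$

**Proof.** Fix $A\ge3$ with $A^2\ge128C_1$. Let $G_j$ be given by Lemma 3 for
$$R_j=2^{j-1}R,\qquad d_j=d\lceil e^{A\sqrt j}\rceil,$$
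and put $\chi=G_1\cdots G_{J'}$. The bound on the order is immediate, and the first two estimates follow from (a) and (b).

Suppose $R_j\le\|x\|\le2R_j$. Apply (c) to $G_j$, noting that $R_j\ge2^j$, and apply (b) to the other factors. This gives
$$\log_2|\chi(x)|\le J'-\frac{jd_j}4+C_1\sum_{i<j}(j-i+1)d_i.$$
For $i<j$ we have $d_i\le2d_je^{-A(j-i)/(2\sqrt j)}$. Also $\sum_{s\ge1}se^{-st}=(2\sinh(t/2))^{-2}\le t^{-2}$ for $t>0$. Therefore
$$C_1\sum_{i<j}(j-i+1)d_i\le\frac{16C_1}{A^2}\,jd_j\le\frac{jd_j}8.$$
Since $d_j\ge16d$, we obtain $\log_2|\chi(x)|\le J'-2d$. $\square$

Put $Z=2^{J+1}$. Call $\chi$ a *$(\rho,d)$-cutoff* about the origin if, on $K$ and with $R=2R_0\rho$,
$$|\chi-1|\le Ze^{-d}\ \ (\|x\|\le\rho),\qquad|\chi|\le Z\ \ (\|x\|\le R),\qquad|\chi|\le Ze^{-d}\ \ (\|x\|>R).\tag{7}$$
Lemma 4 with $J'=J$ supplies one about each centre.

**Lemma 5.** *Let $\rho\ge3$ and $R=2R_0\rho$, and let $n\ge\log M$ be a positive integer. There are $P_1,\dots,P_M$ of order at most $Cn$ with $\sum_i|P_i|\le\Lambda^{C_2n}$ on $K$. If $x\in K$ and $\|x\|\le R$, then $(P_i(x))_i$ is a probability vector that gives mass at most $e^{-n}$ to $\{i:\|x-x_i\|>\rho/2\}$.*

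**Proof.** Consider the outcomes $(j,k)$ with $k\ne0$, and one null outcome, with weights
$$w_{jk}(x)=\frac{|t_k|^p\psi_k(x(j))}{2R^p},\qquad w_0(x)=1-\sum_{j,k}w_{jk}(x).$$
Their coefficient sums total at most $B$. By Lemma 2, $\sum w_{jk}(x)\le(\|x\|^p+1)/(2R^p)$. So the absolute values of the weights total at most $\Lambda^p$ on $K$, and the weights form a probability distribution when $\|x\|\le R$.

Assume for now that $x\in K$ and $\|x\|\le R$. Call $i$ a *candidate* if $\|x_i\|\le R+1$. For a candidate, let $X_i$ be zero at the null outcome, and put
$$X_i(j,k)=2R^p\,\frac{|t_k-x_i(j)|^p-|x_i(j)|^p}{|t_k|^p}.$$
This function of the outcome does not depend on $x$. By Lemma 2,
$$\big|\mathbb EX_i+\|x_i\|^p-\|x-x_i\|^p\big|\le1/8.\tag{8}$$

Let $q=1+1/p\in(1,2]$. We have $|X_i(j,k)|\le2pR^p(1+|x_i(j)|/|t_k|)^{p-1}$ and $(p-1)q\le p$. Hence
$$\mathbb E|X_i|^q\le\frac{(2pR^p)^q}{2R^p}\sum_j\mathbb E(|T_j|+|x_i(j)|)^p\le CR^{pq}.$$
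The von Bahr–Esseen inequality [17] states that $\mathbb E|\sum Y_l|^q\le2\sum\mathbb E|Y_l|^q$ for independent centred $Y_l$ and $1\le q\le2$. Since $R/\rho=2R_0$, there is an integer $s=s(p)$ such that the mean of $s$ independent copies of $X_i$ is within $(\rho/2)^p/12$ of $\mathbb EX_i$ with probability at least $3/4$.

Draw $16n+1$ blocks of $s$ independent outcomes, and let $\widehat X_i$ be the median of the block means. By Hoeffding's inequality, with probability at least $1-Me^{-2n}\ge1-e^{-n}$, every $\widehat X_i$ is within $(\rho/2)^p/12$ of $\mathbb EX_i$.

Select the first candidate minimizing $\widehat X_i+\|x_i\|^p$. Some candidate lies within distance $1$ of $x$. On the event just described, (8) shows that the selected index satisfies
$$\|x-x_i\|^p\le\tfrac54+\tfrac16(\rho/2)^p\le(\rho/2)^p.$$

The selection depends only on the sequence of outcomes. For arbitrary $x$, define $P_i(x)$ as the sum, over all sequences that select $i$, of the products of their weights. The sequences have length $s(16n+1)$, so all the assertions follow. $\square$

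Now fix
$$n=\lceil\log(8M/\eta)\rceil+J(J+1),\qquad d=\lceil n+C_2n\log\Lambda\rceil.\tag{9}$$

**Lemma 6.** *Suppose that about every centre, and for every $\rho\ge3$, there is a $(\rho,d)$-cutoff of order at most $d^*$. Then there are $\varphi_1,\dots,\varphi_M$ of order at most $J(d^*+Cn)$ with the following property. For each $x\in K$, the vector $(\varphi_i(x))_i$ is within $\eta/2$, in the $\ell_1$ norm, of a probability vector supported on $\{i:\|x-x_i\|\le3/2\}$.*

**Proof.** For $0\le s<J$ put $\rho_s=3\cdot2^s$. Let $\Theta_s(x)$ be the $M\times M$ matrix whose row $h$ is $(\chi(x)P_i(x))_i$, where the cutoff and the functions of Lemma 5 are taken about $x_h$ with $\rho=\rho_s$.

Fix $x\in K$. Every row has $\ell_1$ norm at most $Z$. For $\|x-x_h\|\le2R_0\rho_s$ this holds because $(P_i(x))_i$ is a probability vector. Otherwise it holds because $e^{-d}\Lambda^{C_2n}\le1$.

Moreover, if $\|x-x_h\|\le\rho_s$, then row $h$ is within $(Z+2)e^{-n}\le2Ze^{-n}$ of a probability vector supported on $\{i:\|x-x_i\|\le\rho_s/2\}$.

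Define
$$(\varphi_1,\dots,\varphi_M)=(1,0,\dots,0)\,\Theta_{J-1}\cdots\Theta_0.$$
The initial vector is supported on a centre within $\Lambda\le\rho_{J-1}$ of $x$. Suppose a row vector is within $E$ of a probability vector on the centres within $\rho_s$ of $x$. Then its product with $\Theta_s$ is within $ZE+2Ze^{-n}$ of a probability vector on the centres within $\rho_s/2$. After $J$ steps the error is at most $4Z^Je^{-n}\le\eta/2$.

Each step increases the order by at most $d^*+Cn+\lceil\log_2M\rceil$. $\square$

**Proof of Theorem 1.** Choose $u_1,\dots,u_M\in U$, with repetitions if necessary, whose balls of radius $r$ cover $U$. Put
$$x(u)=\frac{5}{6r}\big(|I_j|^{1/p}u[j]\big)_{j\le m},\qquad K=x(U),\qquad x_i=x(u_i).$$
Then $\|x(u)\|\le\Lambda/2$, and
$$\Big|\tfrac{6r}5\|x(u)-x(v)\|-\|u-v\|_{L^p}\Big|\le\tfrac r5 .$$
So the unit balls about the $x_i$ cover $K$, and $\|x(u)-x_i\|\le3/2$ implies $\|u-u_i\|_{L^p}\le2r$.

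By Lemmas 4 and 6 and by (9), the $\varphi_i$ have order at most an integer $d_0$, depending only on $p,M,\eta,\Lambda$, with
$$d_0\le\log(M/\eta)\,e^{C\sqrt{\log\Lambda}}.$$
Use Lemma 1 with $\tau=\eta/(2M)$ to replace them by networks $\widetilde\varphi_i$ with a common hidden layer. This layer does not depend on $U$, and each of its neurons reads at most $d_0$ samples.

For each $u\in U$, the vector $(\widetilde\varphi_i(x(u)))_i$ is within $\eta$ in $\ell_1$ of a probability vector supported on $\{i:\|u-u_i\|_{L^p}\le2r\}$. Hence the network
$$\sum_{i=1}^Mf(u_i)\,\widetilde\varphi_i(x(u))$$
satisfies (2). It has at most $C_\sigma B^{4d_0}M/\eta$ neurons. Since $B\le m^{C\log\Lambda}$, this gives (1) after enlarging the constant in $\Delta$. $\square$

For Theorem 2 we use Lemma 4 on only a few shells, and remove the more distant points by linear tests. Put $n_1=\lceil\log_2(2M)\rceil$. For each $x_i\ne0$, choose a vector $\ell_i$ of dual norm $1$ with $\ell_i\cdot x_i=\|x_i\|$.

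**Lemma 7.** *Let $R\ge1$ and $0<\tau<1$. There is a function $F$ with $|F|\le M^{32n_1^2}$ such that, on $K$,*
$$1-\tau\le F\le1\quad(\|x\|\le R),\qquad|F|\le\tau\quad(\|x\|\ge R+6n_1).$$
*It is a product of $32n_1^2$ factors. Each factor has coefficient sum at most $1+M(2k+1)$ and frequencies $l\ell_i/\Lambda$ with integers $|l|\le k$, where $k\le C\Lambda^2(n_1^3+\log(\Lambda/\tau))$.*

**Proof.** Let $I=\{i:\|x_i\|\ge R+6n_1-1\}$. If $I$ is empty, take $F=1$. Otherwise, for $i\in I$ and $0\le s\le2n_1$, put
$$y_s=R+3s-1,\qquad E_{i,s}=\{h\in I:\ell_h\cdot x_i\ge y_s\}.$$
These sets decrease in $s$ and contain $i$. Hence $|E_{i,s}|\le2|E_{i,s+1}|$ for at least half of the indices $s<2n_1$.

A *trial* chooses $s\in\{0,\dots,2n_1-1\}$ and $v\in\{1,\dots,n_1\}$ uniformly and independently. It then forms $\Sigma\subset I$ by including each element independently with probability $2^{-v}$. The trial *succeeds for $i$* if $\Sigma\cap E_{i,s}$ has exactly one element and that element lies in $E_{i,s+1}$.

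For each $s$ as above, some $v$ satisfies $1/4<2^{-v}|E_{i,s}|\le1/2$. For this pair the success probability is at least
$$2^{-v}|E_{i,s+1}|\,(1-2^{-v}|E_{i,s}|)\ge1/16.$$
So a trial succeeds for $i$ with probability at least $1/(32n_1)$. Since $Me^{-n_1}<1$, we can fix $32n_1^2$ trials that include a success for every $i\in I$.

Put $\tau'=\tau/(32n_1^2M^{32n_1^2})$. On the circle $\mathbf R/2\pi\Lambda\mathbf Z$, let $g_s$ be the convolution of the indicator of $[y_s+3/2,\,2\Lambda]$ with the probability density proportional to $\cos^{2k}(y/(2\Lambda))$. This density gives mass at most $(2k+1)e^{-k/(16\Lambda^2)}$ to $\{|y|\ge1/2\}$. That is at most $\tau'$ for some $k$ of the stated size.

Thus $g_s$ is a trigonometric polynomial of degree at most $k$ with values in $[0,1]$. It satisfies $g_s\le\tau'$ on $[-\Lambda,y_s+1]$ and $g_s\ge1-\tau'$ on $[y_s+2,\Lambda]$. Define
$$F(x)=\prod_{\text{trials}}\Big(1-\sum_{h\in\Sigma}g_s(\ell_h\cdot x)\Big).$$
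Every factor has absolute value at most $M$, and lies in $[1-M\tau',1]$ when $\|x\|\le R$.

If $x\in K$ and $\|x\|\ge R+6n_1$, then $\|x-x_i\|\le1$ for some $i\in I$. In a trial that succeeds for $i$, one $h\in\Sigma$ has $\ell_h\cdot x\ge y_s+2$, and all the others have $\ell_h\cdot x<y_s+1$. That factor has absolute value at most $M\tau'$. The claimed bounds follow. $\square$

**Proof of Theorem 2.** Let $t=\log(mM\Lambda/\eta)$. Then $J,n_1\le Ct$, and (9) gives $n\le Ct^2$ and $d\le Ct^3$.

Fix a centre and $\rho\ge3$, and put $R=2R_0\rho$. Let $\chi'$ be given by Lemma 4 with
$$J'=\min\{J,\lceil\log_2(1+6n_1)\rceil\}$$
and with $d+\lceil32n_1^2\log M\rceil$ in place of $d$. Its order is at most $Ct^3e^{C\sqrt{\log t}}\le Ct^4$, so $|\chi'|\le e^{Ct^5}$ everywhere. Every $x\in K$ with $\|x\|\le R+6n_1$ satisfies $\|x\|\le2^{J'}R$.

Take $F$ from Lemma 7 with $\tau=e^{-d-Ct^5}$, where $C$ is the constant in the bound for $|\chi'|$. Then $\chi'F$ satisfies (7). For $\|x\|\le R$ this follows from $1-\tau\le F\le1$. For $R<\|x\|\le R+6n_1$, the increase in $d$ compensates for the bound on $|F|$. Beyond that range, $|\chi'F|\le e^{-d}$.

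Add to $\Gamma$ the frequencies of Lemma 7 for all $M$ centres. There are at most $M^2(2k+1)\le e^{Ct}$ of them. Increase $B$ to $e^{Ct}$, so that (3) holds and each factor of $F$ has order at most $1$. All earlier bounds on orders remain valid.

The cutoffs now have order at most $Ct^4$, so Lemma 6 gives functions of order at most $Ct^5$. The end of the proof of Theorem 1 then yields $N\le C_\sigma e^{Ct^6}$. $\square$

**Proof of Theorem 3.** Put $r=(2\epsilon)^{1/\beta}$. We may assume $M(U,r)\ge2$. A maximal subset of $U$ with pairwise distances greater than $r$ is finite and has at least $M(U,r)$ points. Let $r'>r$ be its least distance.

Any assignment of values $y_i=\pm(r')^\beta/2$ to its points $u_i$ extends to a member of $\mathcal H_\beta(U)$, namely
$$f(u)=\min_i\big(y_i+\|u-u_i\|_{L^p}^\beta\big).$$
An approximation within $\epsilon$ has the prescribed signs. So the networks of size at most $S$ shatter these points.

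All such networks are instances of one fully connected feedforward architecture. It has $S$ hidden neurons and at most $S^2$ inputs, namely the samples on all grids with $m\le S$. It has $P\le6S^3$ parameters. For the activations considered, the signs of a feedforward architecture with $P$ parameters and $S$ hidden neurons have VC dimension at most $C_\sigma(PS)^2$ [18, Theorems 8.7 and 8.13]. Hence $M(U,r)\le C_\sigma S^8$. $\square$

**Proof of the Corollary.** Let $D>0$ bound the norms in $U$. At the cost of one neuron, subtract a value of $f$, so that $\|f\|_\infty\le(2D)^\beta$. For small $\epsilon$, apply Theorem 1 with $(2r)^\beta=\epsilon/2$ and $\eta=\epsilon/(2(2D)^\beta)$. Both $\log m(r)$ and $e^{C\sqrt{\log\Lambda}}$ are $r^{-o(1)}$, so $\log S(\epsilon)\le r^{-\gamma+o(1)}$. Theorem 3 gives the reverse inequality at every depth. $\square$

## 3 Application to Dynamical Systems

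Because $f$ may be vector-valued, one hidden layer can approximate the output of a system at all times simultaneously. Consider
$$y'(t)=g(y(t),u(t),t),\qquad y(a)=y_0,$$
where $g$ is continuous and
$$|g(v,w,t)-g(v',w',t)|\le c|v-v'|+c(1+|w|+|w'|)^{p-1}|w-w'|.$$
The case $p=1$ is the Lipschitz condition of [2, Example 1], and larger $p$ allows growth of degree $p$ in the input. For $u\in L^p[a,b]$, Carathéodory's theorem gives a unique absolutely continuous solution, denoted $\mathcal Gu$.

**Theorem 4.** *Let $U$ satisfy the hypotheses of the Corollary, and let $\sigma$ be a bounded generalized sigmoidal function. For each $\epsilon>0$ there are real $\xi_{ij},\theta_i$ and functions $c_i\in C[a,b]$ such that*
$$\Big|(\mathcal Gu)(t)-\sum_{i=1}^Nc_i(t)\,\sigma\Big(\sum_{j=1}^m\xi_{ij}u[j]+\theta_i\Big)\Big|\le\epsilon\qquad(u\in U,\ a\le t\le b),$$
*where $\log\max\{N,m\}\le\epsilon^{-\gamma+o(1)}$ as $\epsilon\to0$.*

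**Proof.** Let $D$ bound the norms in $U$. The inequalities of Gronwall and Hölder give, for $u,v\in U$,
$$\|\mathcal Gu-\mathcal Gv\|_{C[a,b]}\le ce^{c(b-a)}\big((b-a)^{1/p}+2D\big)^{p-1}\|u-v\|_{L^p}.$$
Apply Theorem 1 with $Y=C[a,b]$, taking $r$ and $\eta$ to be small constant multiples of $\epsilon$. $\square$

**Example 1.** Let $2<p<\infty$, and consider the inputs of bounded energy,
$$U=\{u:\|u\|_{L^2}^2+\|u'\|_{L^2}^2\le1\}\subset L^p[a,b].$$
By the classical entropy estimates for Sobolev balls (see [19]), $\log M(U,r)\asymp1/r$. Remark 2 applies, because the members of $U$ are uniformly Hölder continuous with exponent $1/2$. So one hidden layer approximates all 1-Lipschitz functionals within $\epsilon$ with
$$\log N\le\epsilon^{-1+o(1)},$$
and the exponent is optimal in the sense of the Corollary.

No bound that is exponential in the number of linear features can give this exponent. To see this, fix $k$ linear functionals. Take $2k$ hat functions of unit energy, with disjoint supports of length $(b-a)/(2k)$. They are orthonormal for the energy, and each has $L^p$ norm of order $k^{-1/2-1/p}$.

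The coefficient vectors annihilated by the functionals form a subspace of $\mathbf R^{2k}$ of dimension at least $k$. Its orthogonal projection has a diagonal entry at least $1/2$, so it contains a unit vector with a coordinate at least $2^{-1/2}$. Thus some $u\in U$ with $\|u\|_{L^p}\gtrsim k^{-1/2-1/p}$ has the same features as $0$.

Approximating even $f(u)=\|u\|_{L^p}$ within $\epsilon$ therefore requires $k\gtrsim\epsilon^{-2p/(p+2)}$ features. Theorem 1 lowers the exponent of $1/\epsilon$ in the bound for $\log N$ from $2p/(p+2)>1$ to $1$.

## 4 Conclusion

The networks of Chen and Chen admit a size bound on every compact subset of $L^p$, $1\le p<\infty$, with no further assumption on the activation. Under a mild sampling condition, the metric entropy gives the exact growth exponent of their size for Hölder functionals and the usual activations.

The upper and lower bounds for the logarithm of the size still differ by a factor of the form $\log m\cdot e^{C\sqrt{\log\Lambda}}$ and by a constant in the covering radius. We do not know whether a bound polynomial in $m$ and $M$ holds for $p>2$. Our constants depend on $p$, and we claim no rate in terms of a modulus of continuity for the uniform norm.
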